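# Cross-validatory predictive selection of linear models for arbitrary designs and validation sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chakrabarti and Samanta proved that selecting a linear model by its average log cross-validatory predictive density is asymptotically optimal for squared error prediction. They required that almost all observations be used for validation and that bias dominate variance in every candidate. We prove an oracle inequality for this criterion that holds for every validation size $k$, every design and candidates of every dimension, and we show that it is attained. Optimality then needs a design condition at just one model. The results extend to unknown variance, with candidates of dimension up to $n-\log n$. When the bias decays polynomially we find the exact ratio of the loss to that of the oracle. It tends to one if and only if $k/n\to0$, and it diverges when $k/n\to1$.

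*AMS subject classifications:* Primary 62J05; secondary 62F15.

*Keywords and phrases:* cross-validation, oracle inequality, predictive density, training sample.

## Contents

1. Introduction
2. Main results – case with $\sigma^2$ known
3. Case with $\sigma^2$ unknown
4. Sharpness and the size of the validation set
5. Consistency in the "model true" case
6. Concluding remarks

Appendix

## 1. Introduction

A regression model is seldom exactly true, and choosing one for prediction means balancing the error of approximation against the error of estimation. Cross-validation tries to find this balance by scoring each model on observations that were withheld when it was fitted. Its success depends on how many observations are withheld and on how well the others represent the design.

In the Bayesian version, a training sample turns an improper prior into a proper posterior, and the score is the joint predictive density of the withheld observations. Averaging its logarithm over training samples gives the pseudo-Bayes factor [8] at one extreme and the geometric intrinsic Bayes factor [2] at the other. The cumulative cross-validation score of [7] covers the sizes in between. The choice of training size for deciding between two models is studied in [4] and [6]. Chakrabarti and Samanta [5] established an oracle property for prediction, and our purpose is to strengthen their theorem. We first describe the setup.

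Let $y=\mu+e\in\mathbb R^n$ with $\mu$ nonrandom. The errors are independent, with mean zero, variance $\sigma^2>0$ and uniformly bounded moments of order $4m$, for some positive integer $m$. A model $\alpha$ in a finite list $\mathcal A_n$ postulates $y\sim N(X(\alpha)\beta,\sigma^2I)$, where $X(\alpha)$ is nonrandom and has full column rank $p(\alpha)\ge1$. The prior on $\beta$ is flat. Put $p_n=\max_\alpha p(\alpha)$, let $P(\alpha)$ be the projection on the columns of $X(\alpha)$, and let $Q(\alpha)=I-P(\alpha)$. The loss, bias and risk are

$$
L(\alpha)=\frac{\|\mu-P(\alpha)y\|^2}{n},\qquad \Delta(\alpha)=\frac{\mu'Q(\alpha)\mu}{n},\qquad R(\alpha)=\Delta(\alpha)+\frac{\sigma^2p(\alpha)}{n}.
$$

There are $r$ training samples $T_1,\dots,T_r$, each of size $N=n-k$, where $1\le k\le n-1$. As in [5], the scheme is *balanced*: all observations belong to equally many training samples. We write $s=k/n$, $t=N/n$, and $\langle\cdot\rangle$ for the average over $i=1,\dots,r$. The selected model $\hat\alpha$ maximizes

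$$
\mathrm{CV}(\alpha)=\big\langle\log f_\alpha(y_{T_i^c}\mid y_{T_i})\big\rangle, \tag{1.1}
$$

where $f_\alpha$ is the posterior predictive density. If some training posterior is improper we set $\mathrm{CV}(\alpha)=-\infty$. The rule is *asymptotically optimal* if $L(\hat\alpha)/\min_\alpha L(\alpha)\to1$ in probability.

Theorem 2.1 of [5] proves optimality for known $\sigma^2$ under the condition of Li [11],

$$
\sum_{\alpha\in\mathcal A_n}[nR(\alpha)]^{-m}\to0, \tag{1.2}
$$

a determinant condition on the training designs of every candidate, and

$$
\frac kn\to1,\qquad \frac{p_n\log(n/N)}{\min_\alpha nR(\alpha)}\to0. \tag{1.3}
$$

Under (1.3) the variance is a negligible part of every candidate's risk. Indeed, Lemma 2.1 of [5] shows that simply minimizing the residual sum of squares is then optimal too. For unknown $\sigma^2$, [5] also needs all biases to stay away from zero, which excludes the usual nonparametric problems. That paper leaves open whether $k/n\to1$ is necessary, which $k$ is best, and what happens when dimensions are of order $n$. We address all three questions.

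The analogous theory for cross-validation with squared error is due to Li [11] and Shao [14], who impose design conditions on all candidates. Arlot [1] showed that a bounded number of folds can be suboptimal there. It is known that likelihood cross-validation resembles AIC when $k=1$ ([15], [9]), and LaMont and Wiggins [10] observed that averaged predictive densities interpolate between AIC and BIC as $k$ grows. The constant $\kappa$ below also occurs in the large sample form of the fractional Bayes factor [12]. Our contribution is an oracle inequality that requires no such approximation to be valid across the list. We use the moment method of [11], and the familiar principle that a criterion needs a lower bound at all models but an upper bound at only one (see [3]). The new ingredients are the decomposition in Lemma 2.1 and the treatment of unknown variance in Section 3.

Section 2 proves the inequality for known variance and Section 3 for unknown variance. Section 4 shows that it is sharp and determines the right validation size. Section 5 treats lists that contain a true model, and Section 6 contains closing comments. The proofs are collected in the Appendix.

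## 2. Main results – case with $\sigma^2$ known

We drop the argument $\alpha$ when there is no ambiguity. Let $X_i$ consist of the rows of $X$ indexed by $T_i$. Call a model *trainable* if every $X_i'X_i$ is nonsingular, and assume that at least one model is trainable. Statements about the criterion refer to trainable models, but the oracle ranges over the whole list.

Let $S$ and $S_i$ be the residual sums of squares in the full sample and in $T_i$. Their values when $y$ is replaced by $\mu$ are $n\Delta$ and, by definition, $N\Delta_i$. Put

$$
Z=\frac1k\langle S-S_i\rangle,\qquad D=\frac1k\Big\langle\log\frac{|X'X|}{|X_i'X_i|}\Big\rangle .
$$

The marginal density of $y$ is $(2\pi\sigma^2)^{-(n-p)/2}|X'X|^{-1/2}\exp(-S/2\sigma^2)$, and $f_\alpha$ is a ratio of two such expressions. Hence $\hat\alpha$ minimizes

$$
\Lambda=Z+\sigma^2D. \tag{2.1}
$$

Define

$$
\kappa=\frac{\log(1/t)}{1-t},\qquad R_\kappa=\Delta+\kappa\frac{\sigma^2p}{n},\qquad a=D-\kappa\frac pn,\qquad b=\frac Nk\big(\Delta-\langle\Delta_i\rangle\big),
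$$

and

$$
G=\Delta+b+\sigma^2D=R_\kappa+b+\sigma^2a. \tag{2.2}
$$

For a model that is not trainable set $G=\infty$. We have $1\le\kappa\le\min(1/t,\,2\log n)$. Moreover, $\kappa\to1$ exactly when $k/n\to0$, and $\kappa\to\infty$ exactly when $k/n\to1$. The nonrandom terms $a$ and $b$ measure how unrepresentative the training samples are.

**Lemma 2.1.** *For every trainable model, $nZ=y'(Q+B)y$ with a nonrandom symmetric matrix $B$ such that*

$$
0\le B\le(t/s)Q,\qquad \operatorname{tr}B=p,\qquad \mu'B\mu=nb .
$$

*Also $a\ge0$ and $D\ge-\log(1-p/n)$. For every $\eta>0$ one can write $B=B_1+B_2$, with $B_1,B_2\ge0$ and*

$$
\|B_1\|\le2\exp(1+1/\eta),\qquad \operatorname{tr}B_2\le\eta na. \tag{2.3}
$$

Thus $R\le R_\kappa\le G$ and $E\Lambda=\sigma^2+G$. For an irregular design $B$ can have very large eigenvalues, so that $y'By$ need not concentrate about its mean. By (2.3), the trace of the offending part is paid for by the determinant term of the criterion itself. This is why the competing models need no design condition.

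We use the following condition, which is weaker than (1.2):

$$
\sum_{\alpha\in\mathcal A_n}\left\{\frac{nR(\alpha)}{[nR_\kappa(\alpha)]^2}\right\}^m\to0. \tag{2.4}
$$

Since $nR\ge\sigma^2$, it implies $\min_\alpha nR_\kappa(\alpha)\to\infty$.

**Lemma 2.2.** *Under (2.4), for each fixed $\eta>0$ and uniformly in $\alpha$,*

$$
L=R+o_p(R_\kappa),\qquad Z\ge\frac{e'e}{n}+\Delta-\sigma^2\min\Big(\frac pn,\eta a\Big)-o_p(R_\kappa).
$$

*Under (1.2), $L=R(1+o_p(1))$ uniformly in $\alpha$.*

**Lemma 2.3.** *Along any nonrandom sequence of trainable models with $nG\to\infty$,*

$$
y'By=\sigma^2p+nb+o_p(nG),\qquad Z=\frac{e'e}{n}+\Delta+b+o_p(G).
$$

These lemmas give our main result. It has no assumption on $k$, $r$, $p_n$ or the designs.

**Theorem 2.1.**

(a) *Under (2.4), both $R_\kappa(\hat\alpha)$ and $L(\hat\alpha)$ are at most $(1+o_p(1))\min_\alpha G(\alpha)$.*

(b) *Under (1.2),*

$$
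\frac{L(\hat\alpha)}{\min_\alpha L(\alpha)}\le(1+o_p(1))\,\frac{\min_\alpha G(\alpha)}{\min_\alpha R(\alpha)}. \tag{2.5}
$$

*In particular, the rule is asymptotically optimal if a single sequence $\alpha_n^*\in\mathcal A_n$ satisfies*

$$
G(\alpha_n^*)/\min_\alpha R(\alpha)\to1. \tag{2.6}
$$

**Remark 2.1.** Theorem 2.1(b) of [5] is a special case. The determinant condition there says that $sa/R\to0$ uniformly in $\alpha$. Together with (1.3) it gives $a=o(R)$, $\kappa p/n=o(R)$ and $b\le(t/s)\Delta=o(R)$. So the hypotheses of [5] force $G/R\to1$ at every model, whereas (2.6) asks for this at one model of nearly minimal risk.

## 3. Case with $\sigma^2$ unknown

We treat two priors together. Put $\nu=n-p$ for the prior $1/\sigma^2$, put $\nu=n$ for the prior $(\sigma^2)^{-1-p/2}$, and let $\nu_0=\nu-k$. The first prior is the one specified in [5], while the closed form (3.1) analyzed there corresponds to the second. A trainable model must now also have $p<N$.

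The marginal density is $(2\pi)^{-(n-p)/2}|X'X|^{-1/2}\Gamma(\nu/2)(S/2)^{-\nu/2}$. Hence $\hat\alpha$ minimizes

$$
\Psi=\frac\nu k\log\frac S\nu-\frac{\nu_0}k\Big\langle\log\frac{S_i}{\nu_0}\Big\rangle+D+\omega, \tag{3.1}
$$

where $\Psi=\infty$ if some $S_i=0$, and

$$
\omega=\frac{g(\nu)-g(\nu_0)-g(n)+g(N)}{k},\qquad g(x)=x\log\frac x2-x-2\log\Gamma\Big(\frac x2\Big).
$$

The counterpart of $G$ is

$$
H=\frac\nu k\log\frac{ES}{\nu\sigma^2}-\frac{\nu_0}k\Big\langle\log\frac{ES_i}{\nu_0\sigma^2}\Big\rangle+D .
$$

We compare $\hat\alpha$ with a nonrandom sequence of trainable models $\alpha_n^*$ for which

$$
\limsup p/N<1,\qquad G=O(1). \tag{3.2}
$$

Put $v=(N/k)\langle(\Delta_i-\Delta)^2\rangle$. The bound takes the same form as in Section 2 when $\alpha_n^*$ also satisfies

$$
b\to0,\qquad D\to0,\qquad v=o(G). \tag{3.3}
$$

Throughout, $\phi(u)=u-1-\log u$, which is nonnegative for $u>0$.

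**Lemma 3.1.**

(a) *We have $0\le\omega\le2p/(\nu\nu_0)$. If all $S_i>0$, then*

$$
\Psi=\log Z+D+\phi\Big(\frac{\nu Z}{S}\Big)+\frac{\nu_0}{k}\Big\langle\phi\Big(\frac{\nu S_i}{\nu_0S}\Big)\Big\rangle+\omega. \tag{3.4}
$$

(b) *We have $H\ge\log(1+G/\sigma^2)$ and $v\le G^2$. In particular, $G\to0$ implies (3.3).*

(c) *Under (3.2), $H$ is bounded. If (3.3) also holds, then $H=\log(1+G/\sigma^2)+o(G)$.*

The logarithms in (3.1) are sensitive to residual sums of squares near zero. To control them we assume one of the following:

$$
\limsup p_n/n<1\quad\text{and}\quad rk/(nN)\to0; \tag{3.5}
$$

$$
\text{the errors have uniformly bounded densities and}\quad\liminf\frac{n-p_n}{\log n}>0. \tag{3.6}
$$

The second part of (3.5) holds whenever the validation sets partition the sample. Condition (3.6) permits any $r$, and it permits nearly saturated candidates.

**Lemma 3.2.** *Assume (2.4), and either $\limsup p_n/n<1$ or (3.6). For each fixed $M>0$, with probability tending to one and uniformly in $\alpha$,*

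$$
\Psi-\log(e'e/n)\ge\min\big\{M,\ (1-o_p(1))\log(1+R_\kappa/\sigma^2)\big\}.
$$

**Lemma 3.3.** *Assume (3.5) or (3.6). Along a sequence satisfying (3.2) and $nG\to\infty$,*

$$
\Psi-\log(e'e/n)=(1+o_p(1))H .
$$

**Theorem 3.1.** *Assume (2.4) and one of (3.5), (3.6), and let $\alpha_n^*$ satisfy (3.2). The following hold for either prior.*

(a) $\log\{1+R_\kappa(\hat\alpha)/\sigma^2\}\le(1+o_p(1))H(\alpha_n^*)$.

(b) *Suppose that $G(\alpha_n^*)\to0$ or, more generally, that $\alpha_n^*$ satisfies (3.3). Then $R_\kappa(\hat\alpha)$ and $L(\hat\alpha)$ are at most $(1+o_p(1))G(\alpha_n^*)$. If (1.2) and (2.6) also hold, the rule is asymptotically optimal.*

**Remark 3.1.** Lemma 3.2 also recovers Theorem 3.1 of [5]. The assumptions there give (1.2), $t\log n\to0$, $D\to0$, biases bounded away from zero and infinity, and $\langle\log S_i\rangle>0$ with probability tending to one. With $\nu=n$, (3.1) then yields $\Psi\le\log(\sigma^2+R)+o_p(1)$ at a risk minimizer. Lemma 3.2 supplies the matching lower bound.

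## 4. Sharpness and the size of the validation set

We first evaluate $G$ for the common schemes. Let $h=h(\alpha)$ be the largest diagonal entry of $P(\alpha)$. A *randomized* scheme is a balanced scheme applied after a uniformly random permutation of the observations, independent of $y$. For such schemes our theorems are applied conditionally. A condition on $G$ that holds in probability is enough, because it holds uniformly on sets of permutations whose probability tends to one.

**Proposition 4.1.** *Along a sequence of models, $G/R_\kappa\to1$ in each of the following cases, the convergence being in probability in case (b).*

(a) *The scheme is arbitrary and $kh\to0$.*

(b) *The scheme is randomized and $h\log(nr)/t\to0$.*

(c) *All $\binom nk$ training samples are used, $h(\log n)/t\to0$, and $\max_i\log(|X'X|/|X_i'X_i|)\le n^c$ for some fixed $c$.*

In each case $p/N\to0$, because $p\le nh$. Since $R_\kappa\le\kappa R$, Theorems 2.1 and 3.1 give the following.

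**Corollary 4.1.** *Assume (1.2), and let a risk minimizer $\alpha_n^*$ satisfy one of the conditions of Proposition 4.1. For known $\sigma^2$,*

$$
L(\hat\alpha)/\min_\alpha L(\alpha)\le(1+o_p(1))\,\kappa ,
$$

*so the rule is asymptotically optimal when $k/n\to0$. The same holds for unknown $\sigma^2$ under (3.5) or (3.6), if $R_\kappa(\alpha_n^*)\to0$.*

For $k=1$, the only design requirement is that the leverages of one best model tend to zero. The next result shows that the factor $G/R$ in (2.5) cannot be lowered, whatever the design and the scheme.

**Theorem 4.1.** *Fix any sequences of balanced schemes, mean vectors $\mu$, and trainable models $\alpha_n^*$ containing an intercept. Suppose that at $\alpha_n^*$*

$$
nR\to\infty,\qquad \kappa=o(nG),\qquad 1<\ell<\liminf G/R
$$

*for a constant $\ell$. Then there are numbers $c_n$ and models $\alpha_n'$ with one regressor such that, for the mean $\mu+c_n\mathbf 1$ and the list $\{\alpha_n^*,\alpha_n'\}$, condition (1.2) holds, $\alpha_n^*$ eventually minimizes the risk, and the known variance rule satisfies*

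$$
L(\hat\alpha)/\min_\alpha L(\alpha)\xrightarrow{p}\ell .
$$

*The same holds for unknown $\sigma^2$ under (3.5) or (3.6), if $\alpha_n^*$ satisfies (3.2) and $G(\alpha_n^*)\to0$.*

The shift $c_n\mathbf 1$ changes neither $R(\alpha_n^*)$ nor $G(\alpha_n^*)$. In the setting of the theorem, therefore, $G/R\to1$ at the best model is necessary and sufficient for optimality against all competitors allowed by (1.2) and at all levels of the intercept.

**Remark 4.1.** Candidates of dimension comparable to $n$ do no harm, but a *best* model of that size does. By Lemma 2.1, $G-R\ge\sigma^2\phi(1-p/n)$. If the best model has an intercept, bounded risk and $\liminf p/n>0$, then Theorem 4.1 applies to the known variance rule for every choice of $k$.

**Remark 4.2.** It is suggested in [5] that $k/n\to c\in(0,1)$ might replace $k/n\to1$ in their theorem. This is true if a risk minimizer satisfies Proposition 4.1(b) or (c), since the second part of (1.3) then gives (2.6).

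For general balanced schemes it is false for every such $c$. Take the $n$ cyclic blocks of length $k$ as validation sets, let $\mu_l=\sqrt2\cos(2\pi l/n)$, and let $\alpha_n^*$ be the intercept model. Then $\Delta=1$, $a=0$, and $\Delta-\langle\Delta_i\rangle$ is the average squared training mean of $\mu$. Summing the cosines gives

$$
b=\frac{\sin^2(\pi s)}{kN\sin^2(\pi/n)}\to\frac{\sin^2(\pi c)}{\pi^2c(1-c)}>0 .
$$

The competitor constructed in Theorem 4.1 has $a=o(R)$. The resulting list satisfies all the remaining hypotheses of Theorem 2.1 of [5], and the rule is not optimal.

We now determine the exact loss in the standard nonparametric situation. Let $\alpha_1\subset\dots\subset\alpha_{p_n}$ be nested, with $p(\alpha_j)=j$. Assume that for some $A,\gamma>0$ we have $p_n/n^{1/(1+\gamma)}\to\infty$ and

$$
j^\gamma\Delta(\alpha_j)\to A,\qquad h(\alpha_j)=O(j/n)\qquad\text{whenever } j\to\infty,\ j=O(n^{1/(1+\gamma)}). \tag{4.1}
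$$

An example is the discrete cosine basis, scaled to have mean square one, with squared coefficients $A\gamma j^{-1-\gamma}$.

**Theorem 4.2.** *In this situation let $m=2$, and use a randomized scheme with $n^{1/(1+\gamma)}\log(nr)/N\to0$. If $\sigma^2$ is unknown, assume also (3.5) or (3.6). Then*

$$
\frac{L(\hat\alpha)}{\min_\alpha L(\alpha)}=(1+o_p(1))\,\frac{\kappa+\gamma}{(1+\gamma)\,\kappa^{1/(1+\gamma)}} .
$$

*The rule is asymptotically optimal if and only if $k/n\to0$. If $k/n\to1$, the ratio tends to infinity in probability.*

## 5. Consistency in the "model true" case

Condition (2.4) allows true models of bounded dimension when $k/n\to1$, since a true model contributes $(\kappa^2\sigma^2p)^{-m}$ to the sum. In particular, it then follows from conditions (4.1) and (4.5) of [5]. Consistency is proved in [5] for known variance only. For a true model of bounded dimension, our inequalities cover unknown variance as well.

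**Corollary 5.1.** *Assume (2.4) and $k/n\to1$. Let $\alpha_n^c$ be a trainable model of bounded dimension with $\Delta=0$ and $a=o(\kappa/n)$. Suppose that $n\Delta(\alpha)/\kappa\to\infty$ uniformly over the other models with $p(\alpha)\le p(\alpha_n^c)$. If $\sigma^2$ is unknown, assume also (3.5) or (3.6). Then $\Pr(\hat\alpha=\alpha_n^c)\to1$.*

Indeed, $b(\alpha_n^c)=0$, so $nG(\alpha_n^c)=\kappa\sigma^2\{p(\alpha_n^c)+o(1)\}$ and $G(\alpha_n^c)\to0$. For unknown variance, (3.2) holds because $p/N\le p/(p+1)$. Every other model eventually has $nR_\kappa\ge\kappa\sigma^2\{p(\alpha_n^c)+1\}$, and is excluded by Theorem 2.1(a) or Theorem 3.1(b).

## 6. Concluding remarks

With representative training samples, criterion (1.1) multiplies the variance part of the risk by $\kappa$. For 2, 5 and 10 folds this factor is about 1.39, 1.12 and 1.05. It is always below the corresponding factor $1/t$ for cross-validation with squared error [14]. Condition (1.3) hides this inflation. Once variance matters, optimal prediction calls for $k/n\to0$, while $k/n\to1$ remains useful for identifying a small true model.

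We have kept a summability condition on the list, so unrestricted searches over exponentially many subsets are not covered. We do not claim that the margin $\log n$ in (3.6) is the smallest possible. The proofs use the exact form of the normal predictive density, and generalized linear models would need a different argument.

## Appendix

We use three published inequalities. The letter $C$ denotes constants that do not depend on $n$ or on the model.

First, by Theorem 2 of Whittle [17], for a nonrandom symmetric matrix $F$, a nonrandom vector $u$ and $j\in\{1,m\}$,

$$
E|e'Fe-\sigma^2\operatorname{tr}F+u'e|^{2j}\le C(\operatorname{tr}F^2+\|u\|^2)^j. \tag{A.1}
$$

In particular, $\operatorname{Var}(y'\Pi y)\le C\,E(y'\Pi y)$ for every orthogonal projection $\Pi$.

Second, suppose a random vector has independent coordinates with densities bounded by $K$. By Theorem 1.1 of Rudelson and Vershynin [13], its orthogonal projection on a $d$-dimensional subspace has density at most $(CK)^d$. A ball of radius $\sqrt{xd}$ in $\mathbb R^d$ has volume at most $(Cx)^{d/2}$. So under (3.6) there is a constant $c_0$ such that, for every orthogonal projection $\Pi$ of rank $d\ge1$,

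$$
\Pr(y'\Pi y\le xd)\le(c_0x)^{d/2},\qquad x>0. \tag{A.2}
$$

Third, suppose $X'X=I_p$, the rows of $X$ have squared norms at most $h$, and $X_T$ consists of $N$ rows sampled uniformly without replacement. The matrix Chernoff bound, Theorem 2.2 of Tropp [16], gives

$$
\Pr\{\lambda_{\min}(X_T'X_T)\le t/2\}\le p\exp\{-t/(8h)\}. \tag{A.3}
$$

We also use the elementary bounds

$$
\frac{(u-1)^2}{2\max(u,1)}\le\phi(u)\le\frac{(u-1)^2}{u}. \tag{A.4}
$$

*Proof of Lemma 2.1.* Only the column space of $X$ matters, so take $X'X=I$. Let $J_i$ be the $n\times k$ matrix whose columns are the coordinate vectors indexed by $T_i^c$, and put $K_i=J_i'QJ_i$. Then

$$
K_i=I-(J_i'X)(J_i'X)',\qquad X_i'X_i=I-(J_i'X)'(J_i'X).
$$

Apart from the eigenvalue 1, these matrices have the same eigenvalues with the same multiplicities. Denote those of $X_i'X_i$ by $\lambda_{i1},\dots,\lambda_{ip}\in(0,1]$.

Regressing $y$ on $(X,J_i)$ leaves the residual sum of squares $S_i$. Hence $S-S_i=y'\Pi_iy$, where $\Pi_i=QJ_iK_i^{-1}J_i'Q\le Q$ is a projection of rank $k$.

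For a function $f$ on $(0,1]$, let $\operatorname{Av}f(\zeta)$ be its average over the $rk$ eigenvalues $\zeta$ of $K_1,\dots,K_r$, and put

$$
\mathcal M[f]=s^{-1}\langle QJ_if(K_i)J_i'Q\rangle .
$$

This map is linear and preserves order. Balance means that $\langle J_iJ_i'\rangle=sI$. Therefore

$$
\mathcal M[1]=Q,\qquad \operatorname{tr}\mathcal M[f]=n\operatorname{Av}\{\zeta f(\zeta)\},\qquad \operatorname{Av}\zeta=1-\frac pn,\qquad D=-\operatorname{Av}\log\zeta. \tag{A.5}
$$

Set $B=\mathcal M[1/\zeta-1]=s^{-1}\langle\Pi_i\rangle-Q$. Then $nZ=y'(Q+B)y$, $0\le B\le(t/s)Q$ and $\operatorname{tr}B=p$. Also

$$
\mu'B\mu=s^{-1}(n\Delta-N\langle\Delta_i\rangle)-n\Delta=nb .
$$

Jensen's inequality and (A.5) give $D\ge-\log(1-p/n)$. Since $\langle X_i'X_i\rangle=tI$, we have $\langle\sum_j(\lambda_{ij}/t-1)\rangle=0$, and so

$$
ka=-\Big\langle\sum_j\log(\lambda_{ij}/t)\Big\rangle=\Big\langle\sum_j\phi(\lambda_{ij}/t)\Big\rangle\ge0. \tag{A.6}
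$$

Let $\tau=\exp(-1-1/\eta)$, $B_1=\mathcal M[(1/\zeta-1)1\{\zeta\ge\tau t\}]$ and $B_2=B-B_1$. Both matrices are nonnegative definite. Considering $t\ge1/2$ and $t<1/2$ separately, we get

$$
\|B_1\|\le\min\{1/(\tau t),\,t/s\}\le2/\tau .
$$

Finally, $\phi(u)>1/\eta$ for $u<\tau$. By (A.5) and (A.6),

$$
\operatorname{tr}B_2\le s^{-1}\big\langle\#\{j:\lambda_{ij}<\tau t\}\big\rangle\le s^{-1}\eta ka=\eta na. \qquad\square
$$

*Proof of Lemma 2.2.* Discarding the nonnegative terms $y'B_2y$ and $\mu'B_1\mu$ gives

$$
nZ\ge e'e+n\Delta-\sigma^2\operatorname{tr}B_2+W,
$$

where

$$
W=e'(B_1-P)e-\sigma^2\operatorname{tr}(B_1-P)+2e'(Q+B_1)\mu .
$$

Since $B_1P=0$, we have $\operatorname{tr}(B_1-P)^2\le(1+\|B_1\|)p$ and $\|(Q+B_1)\mu\|^2\le(1+\|B_1\|)^2n\Delta$. Thus (A.1) gives $E|W|^{2m}\le C(nR)^m$, with $C$ depending on $\eta$. For each $\epsilon>0$,

$$
\Pr\Big(\max_\alpha\frac{|W|}{nR_\kappa}>\epsilon\Big)\le C\epsilon^{-2m}\sum_\alpha\frac{(nR)^m}{(nR_\kappa)^{2m}}\to0 .
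$$

As $\operatorname{tr}B_2\le\min(p,\eta na)$, the bound for $Z$ follows.

For every model, trainable or not, $n(L-R)=e'Pe-\sigma^2p$ satisfies the same moment bound as $W$. The same union bound, with denominator $nR_\kappa$ or $nR$, proves both statements about $L$. $\square$

*Proof of Lemma 2.3.* Fix $\eta>0$. We have $\operatorname{tr}B_1^2\le\|B_1\|p$ and $\|B_1\mu\|^2\le\|B_1\|nb$. So (A.1) gives $y'B_1y-Ey'B_1y=O_p(\sqrt{nG})$.

For the other part, $\sigma^2\operatorname{tr}B_2\le\eta nG$ and $\|B_2\mu\|^2\le nb\operatorname{tr}B_2$. Hence

$$
E|y'B_2y-Ey'B_2y|\le2\sigma^2\operatorname{tr}B_2+2\sigma\|B_2\mu\|\le2(\eta+\sqrt\eta)\,nG .
$$

Letting $n\to\infty$ and then $\eta\to0$ proves the first assertion. By (A.1), $S=e'e+n\Delta-\sigma^2p+O_p(\sqrt{nR})$. The second assertion follows from $nZ=S+y'By$. $\square$

*Proof of Theorem 2.1.* Lemma 2.2 with $\eta=1$, together with $D=\kappa p/n+a$, gives

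$$
\Lambda-e'e/n\ge(1-o_p(1))R_\kappa
$$

uniformly in $\alpha$. At a minimizer of $G$, Lemma 2.3 gives $\Lambda-e'e/n=(1+o_p(1))G$. Since $\hat\alpha$ minimizes $\Lambda$, this proves the bound on $R_\kappa(\hat\alpha)$. Lemma 2.2 also gives $L(\hat\alpha)\le(1+o_p(1))R_\kappa(\hat\alpha)$ and, under (1.2), $\min L=(1+o_p(1))\min R$. $\square$

In the next four proofs we rescale so that $\sigma=1$, which shifts $\Psi$ by the same amount for all models. We write

$$
w=ES=n-p+n\Delta,\qquad w_i=ES_i=N-p+N\Delta_i,\qquad u_i=w-w_i,\qquad z=EZ=1+\Delta+b .
$$

Then $k\le u_i\le w$ and $\langle u_i\rangle=kz$. Under (3.2) there is a $\delta\in(0,1)$ such that, for large $n$,

$$
\min(w,\nu)\ge n-p\ge\delta n,\qquad \min(w_i,\nu_0)\ge N-p\ge\delta N, \tag{A.7}
$$

and moreover $w=O(n)$ and $z=O(1)$.

*Proof of Lemma 3.1.* (a) If $\nu=n$, then $\omega=0$. Otherwise

$$
k\omega=-\int_0^p\!\!\int_0^kg''(\nu_0+x_1+x_2)\,dx_2\,dx_1 .
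$$

The trigamma bounds $1/x<(\log\Gamma)''(x)<1/x+1/x^2$ give $0<-g''(x)<2/x^2$. Hence $0\le k\omega\le2p(1/\nu_0-1/\nu)=2pk/(\nu\nu_0)$.

For (3.4), put $x_i=\nu S_i/(\nu_0S)$. Then $\Psi-D-\omega=\log(S/\nu)-(\nu_0/k)\langle\log x_i\rangle$. Substitute $-\log x_i=\phi(x_i)+1-x_i$ and use

$$
\frac{\nu_0}k\langle1-x_i\rangle=\frac{\nu Z}S-1,\qquad \log\frac S\nu+\frac{\nu Z}S-1=\log Z+\phi\Big(\frac{\nu Z}S\Big).
$$

(b) The same algebra, with $\rho_i=\nu w_i/(\nu_0w)$, gives

$$
H=\log z+D+\phi(\nu z/w)+\frac{\nu_0}k\langle\phi(\rho_i)\rangle. \tag{A.8}
$$

All four terms are nonnegative, and $\log z+D\ge\log(z+D)=\log(1+G)$.

Next let $d_i=n\Delta-N\Delta_i$. Both $d_i$ and $N\Delta_i$ lie in $[0,n\Delta]$, while $\langle d_i\rangle=k(\Delta+b)$ and $\langle\Delta_i\rangle\le\Delta$. Since $nN(\Delta_i-\Delta)=kN\Delta_i-Nd_i$ is a difference of nonnegative numbers,

$$
n^2N^2\langle(\Delta_i-\Delta)^2\rangle\le n\Delta\{k^2N\Delta+N^2k(\Delta+b)\}\le n^2kN\Delta(\Delta+b).
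$$

Thus $v\le\Delta(\Delta+b)\le G^2$.

(c) First, $\log z+D-\log(z+D)\le D-D/(z+D)\le DG$. Next,

$$
|\nu z-w|=|nb+p-(n-\nu)z|\le nb+pz,
$$

$$
|\nu w_i-\nu_0w|=|nN(\Delta_i-\Delta)-pk+(n-\nu)u_i|\le nN|\Delta_i-\Delta|+pu_i .
$$

By (A.4) and (A.7),

$$
\phi\Big(\frac{\nu z}w\Big)\le\frac{(\nu z-w)^2}{\delta^2n^2},\qquad \frac{\nu_0}k\phi(\rho_i)\le\frac{(\nu w_i-\nu_0w)^2}{\delta^3n^2Nk}.
$$

Since $\langle u_i^2\rangle\le wkz=O(nk)$, we obtain

$$
0\le H-\log(1+G)\le DG+C\{b^2+v+p^2/(nN)\}.
$$

So $H$ is bounded. Under (3.3), the terms $DG$, $b^2$ and $v$ are $o(G)$, and $\theta:=p/n\le D\to0$. Finally, $p^2/(nN)\le G\,p/(\kappa N)$. The factor $p/(\kappa N)$ is at most $\sqrt\theta$ if $t\ge\sqrt\theta$, and at most $1/\kappa\le2/\log(1/\theta)$ otherwise. It therefore tends to zero. $\square$

*Proof of Lemma 3.2.* We may ignore models with $\Psi=\infty$. For the others, (3.4) gives $\Psi\ge\log Z+D$. Fix $\delta\in(0,1/4]$.

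*Models with $w\ge\delta n$.* Let $x=\min(p/n,\delta a)$ and $U=1+\Delta-x$. Since $e'e/n\to1$ in probability and $|\Delta-x|\le R_\kappa$, Lemma 2.2 gives

$$
Z/(e'e/n)\ge U-o_p(R_\kappa)
$$

uniformly. We have $U\ge\max(\delta,\Delta)$ and $\kappa p/n\le\kappa t\le1$. Hence $1+R_\kappa\le2+\Delta\le3U/\delta$, and

$$
\frac{R_\kappa}U\le\frac3\delta\,\frac{R_\kappa}{1+R_\kappa}\le\frac3\delta\min\{1,\log(1+R_\kappa)\}.
$$

Also $\log U\ge\log(1+\Delta)-x/U\ge\log(1+\Delta)-a$. Therefore

$$
\log Z+D-\log(e'e/n)\ge\log(1+\Delta)+\kappa p/n-o_p(1)\log(1+R_\kappa),
$$

which is at least $(1-o_p(1))\log(1+R_\kappa)$. If $\limsup p_n/n<1$, a small $\delta$ covers all models and the proof is complete.

*Models with $w<\delta n$, under (3.6).* Put $q=n-p$ and $\epsilon=q/n<\delta$. These models have $nR\ge n/2$ and $nR_\kappa\le2n$, so by (2.4) there are $o(n^m)$ of them. By (3.6) there is a $c_1$ with $\exp(-c_1q)\le n^{-m}$ for all models and large $n$. It suffices to choose $\delta$ so that each such model satisfies

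$$
\Pr(\log Z+D\le M+1)\le\exp(-c_1q). \tag{A.9}
$$

Let $\pi=\operatorname{Av}1\{\zeta\le\sqrt\epsilon\}$ and $\beta=\epsilon^{-1}\operatorname{Av}(\zeta1\{\zeta\le\sqrt\epsilon\})$. Since $\operatorname{Av}\zeta=\epsilon$, we have $\pi\ge1-\sqrt\epsilon\ge1/2$ and $0<\beta\le1$. Jensen's inequality on $\{\zeta\le\sqrt\epsilon\}$ gives

$$
D\ge\pi\log\frac{\pi}{\beta\epsilon}\ge\log\frac1\epsilon+\frac12\log\frac1\beta-2,
$$

where we used $\pi\log\pi\ge-1$ and $\sqrt\epsilon\log(1/\epsilon)\le1$. Thus

$$
\log Z+D\ge\log(nZ/q)+\tfrac12\log(1/\beta)-2. \tag{A.10}
$$

Define $x_1$ by $c_0x_1=\exp(-2c_1)$. Choose $\beta_0\in(0,1)$ with $\log x_1+\frac12\log(1/\beta_0)>M+3$. If $\beta\le\beta_0$, then (A.2) gives $nZ\ge S\ge x_1q$ outside an event of probability at most $\exp(-c_1q)$. So (A.10) yields (A.9).

If $\beta>\beta_0$, let $F=\mathcal M[1\{\zeta\le\sqrt\epsilon\}]$. Then

$$
0\le F\le Q,\qquad \operatorname{tr}F=\beta q,\qquad Q+B=\mathcal M[1/\zeta]\ge F/\sqrt\epsilon .
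$$

The matrix $F$ has rank at most $q$ and eigenvalues in $[0,1]$. Hence the number $d$ of its eigenvalues exceeding $\beta_0/2$ is at least $\beta_0q/2$. Apply (A.2) to the projection on the corresponding eigenvectors, with $c_0x_2=\exp(-4c_1/\beta_0)$. Outside an event of probability at most $\exp(-c_1q)$,

$$
\frac{nZ}q\ge\frac{\beta_0}{2\sqrt\epsilon}\cdot\frac{x_2d}{q}\ge\frac{\beta_0^2x_2}{4\sqrt\delta}.
$$

Neither $\beta_0$ nor $x_2$ depends on $\delta$. For small $\delta$ the right side exceeds $\exp(M+3)$, and (A.10) again yields (A.9). $\square$

*Proof of Lemma 3.3.* We compare (3.4) with (A.8). By Lemma 3.1(b) and (3.2), $G=O(H)$, so $nH\to\infty$. By (A.7), $\omega=O(1/n)$.

Lemma 2.3 gives $\log Z-\log(e'e/n)=\log z+o_p(G)$. By (A.1), $S/w\to1$ in probability. Using Lemma 2.3 again,

$$
\frac{\nu Z}S=\frac\nu n\Big(1+\frac{y'By}S\Big)=\frac\nu n\Big(1+\frac{p+nb}w\Big)+o_p(G)=\frac{\nu z}w+o_p(G).
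$$

Both $\nu Z/S$ and $\nu z/w$ lie in $[\delta,\infty)$, where $\phi$ is Lipschitz. So their images under $\phi$ differ by $o_p(G)$.

For the remaining term put $Y_i=S_iw/(w_iS)$. Then $\nu S_i/(\nu_0S)=\rho_iY_i$, and

$$
\phi(\rho_iY_i)=\phi(\rho_i)+\phi(Y_i)+(\rho_i-1)(Y_i-1). \tag{A.11}
$$

Let $\Omega=\{w/2\le S\le2w\}$, whose probability tends to one, and let $V=k^{-1}\langle w_i(Y_i-1)^2\rangle$. We have

$$
Y_i-1=\frac{u_iS_i-w_i(S-S_i)}{w_iS}.
$$

Both $S_i$ and $S-S_i$ are quadratic forms in orthogonal projections. The numerator therefore has mean zero and variance at most $C(u_i^2w_i+w_i^2u_i)=Cu_iw_iw$. Consequently

$$
E(V1_\Omega)\le C\langle u_i\rangle/(kw)=O(1/n). \tag{A.12}
$$

By (A.7), $\max(\rho_i,1)\le w_i/(\delta^2N)$. The Cauchy–Schwarz inequality, (A.4) and (A.8) give

$$
\frac{\nu_0}k\big\langle|(\rho_i-1)(Y_i-1)|\big\rangle\le(2H)^{1/2}(V/\delta^2)^{1/2}=o_p(H).
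$$

It remains to show that $(N/k)\langle\phi(Y_i)\rangle=O_p(1/n)$. By (A.4) and (A.7), the indices with $Y_i\ge1/2$ contribute at most $2V/\delta$. Under (3.5) there are no other indices with probability tending to one, because

$$
\Pr\big(\Omega,\ \min_iY_i<\tfrac12\big)\le4\sum_iE\{(Y_i-1)^21_\Omega\}\le\frac{4rk}{\delta N}E(V1_\Omega)=O\Big(\frac{rk}{nN}\Big).
$$

Under (3.6), let $d=N-p$ and $c_0x_0=\exp(-2)$. On $\Omega\cap\{Y_i<1/2\}$ we have $4(Y_i-1)^2\ge1$, so

$$
\phi(Y_i)\le\log\frac{2w_i}{S_i}\le\frac{8w_i(Y_i-1)^2}{x_0d}+\log^+\frac{x_0d}{S_i}.
$$

The first term contributes at most $CV$. For the second, (A.2) gives

$$
E\log^+\frac{x_0d}{S_i}\le\int_0^\infty\exp\{-(2+x)d/2\}\,dx\le\frac2{d^2}.
$$

Its expected contribution is at most $2/(\delta^2Nk)$, which is $O(1/n)$ because $Nk\ge n-1$. In both cases all $S_i$ are positive with probability tending to one. Together with (A.11) and (A.12), this proves the lemma. $\square$

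*Proof of Theorem 3.1.* Choose $M>1+\limsup H(\alpha_n^*)$, which is possible by Lemma 3.1(c). Since $\Psi(\hat\alpha)\le\Psi(\alpha_n^*)$, Lemmas 3.2 and 3.3 give (a).

Under (3.3), Lemma 3.1(c) then yields $1+R_\kappa(\hat\alpha)\le(1+G)\exp\{o_p(G)\}$, where $G=G(\alpha_n^*)$. As $G$ is bounded, $R_\kappa(\hat\alpha)\le(1+o_p(1))G$. The statements about $L$ follow from Lemma 2.2. $\square$

*Proof of Proposition 4.1.* We use the notation of the proof of Lemma 2.1.

(a) Since $\operatorname{tr}(I-K_i)\le kh$, all eigenvalues $\zeta$ are at least $1-kh$. Hence the model is eventually trainable, $Q+B\le Q/(1-kh)$, and $D\le\operatorname{Av}(1-\zeta)/(1-kh)$. By (A.5), $R\le R_\kappa\le G\le R/(1-kh)$.

(b) and (c). Let $x_l'$ be the rows of $X$, where $X'X=I$, and let $\xi=Q\mu$. Then $\sum_l\xi_lx_l=0$. We have $K_i^{-1}-I=J_i'X(X_i'X_i)^{-1}X'J_i$. With (A.6), this shows that $G-R_\kappa=\langle\chi(T_i)\rangle$, where

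$$
\chi(T)=\frac1k\Big\{\Big\|(X_T'X_T)^{-1/2}\sum_{l\in T}\xi_lx_l\Big\|^2+\sigma^2\operatorname{tr}\phi(X_T'X_T/t)\Big\}\ge0 .
$$

Call $T$ good if $X_T'X_T\ge(t/2)I$. For good $T$, (A.4) gives

$$
\chi(T)\le\frac2{kt}\Big\|\sum_{l\in T}\xi_lx_l\Big\|^2+\frac{2\sigma^2}{kt^2}\|X_T'X_T-tI\|_F^2 ,
$$

where $\|\cdot\|_F$ is the Frobenius norm. For a uniformly random $T$ and vectors $c_1,\dots,c_n$, the variance formula for sampling without replacement is

$$
E\Big\|\sum_{l\in T}c_l-t\sum_lc_l\Big\|^2=\frac{kN}{n(n-1)}\sum_l\|c_l-\bar c\|^2\le2st\sum_l\|c_l\|^2 .
$$

Apply it to $c_l=\xi_lx_l$ and to $c_l=x_lx_l'$. The sums of squared norms are at most $hn\Delta$ and $hp$. We obtain

$$
E\{\chi(T);\ T\text{ good}\}\le4(h/t)R .
$$

In case (b) each $T_i$ is uniformly distributed. By (A.3), all of them are good with probability at least $1-rp\exp\{-t/(8h)\}\to1$. Markov's inequality now gives $G-R_\kappa=o_p(R)$.

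In case (c), the first term in braces in $\chi(T_i)$ is at most $\mu'\Pi_i\mu\le n\Delta$. The second is at most $\sigma^2(p/t+n^c)$. Hence $\chi\le(n^2+n^{c+1})R$, and

$$
\frac{G-R_\kappa}{R}\le\frac{4h}t+(n^2+n^{c+1})\,p\exp\{-t/(8h)\}\to0. \qquad\square
$$

*Proof of Theorem 4.1.* Write $R^*$ and $G^*$ for the values at $\alpha_n^*$. Let $B_0$ be the matrix $B$ of the intercept model, for which $a=0$. Since $\operatorname{tr}B_0=1$, there is a vector $\xi\perp\mathbf 1$ with

$$
\|\xi\|^2=\ell nR^*,\qquad \xi'B_0\xi\le\|\xi\|^2/(n-1).
$$

Consider the model with the single regressor $x=\mathbf 1+(\mu-\xi)/c$. The shifted mean is $\mu+c\mathbf 1=cx+\xi$. The matrices $Q$ and $B$ of this model annihilate $x$, so $n\Delta=\xi'Q\xi$ and $nb=\xi'B\xi$.

For fixed $n$, let $c\to\infty$. Then $x\to\mathbf 1$, so the model is eventually trainable, and by continuity

$$
\Delta\to\ell R^*,\qquad b\to\xi'B_0\xi/n\le\ell R^*/(n-1),\qquad a\to0 .
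$$

Choose $c_n$ so large that each of these three quantities is within $R^*/n$ of its limit. The resulting model $\alpha_n'$ satisfies

$$
R(\alpha_n')=(\ell+o(1))R^*,\qquad G(\alpha_n')=(\ell+o(1))R^*+\kappa\sigma^2/n .
$$

Thus (1.2) holds and $\limsup G(\alpha_n')/G^*<1$. By Lemma 2.3, $\Lambda-e'e/n=(1+o_p(1))G$ at both models, so $\Pr(\hat\alpha=\alpha_n')\to1$. Lemma 2.2 now gives the limit $\ell$.

For unknown variance, both models satisfy (3.2) and $G\to0$. Lemmas 3.1 and 3.3 give $\Psi-\log(e'e/n)=(1+o_p(1))G/\sigma^2$ at both, and the conclusion follows in the same way. $\square$

*Proof of Theorem 4.2.* Put $j(\kappa)=\{\gamma An/(\kappa\sigma^2)\}^{1/(1+\gamma)}$. Since $1\le\kappa\le2\log n$, we have $j(\kappa)\to\infty$ and $j(\kappa)=O(n^{1/(1+\gamma)})$. Along any subsequence on which $j/j(\kappa)\to x\in[0,\infty]$,

$$
\frac{R_\kappa(\alpha_j)}{A\,j(\kappa)^{-\gamma}}\to x^{-\gamma}+\gamma x. \tag{A.13}
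$$

For $0<x<\infty$ this follows from (4.1). For $x=0$ it follows from the monotonicity of $\Delta(\alpha_j)$, and for $x=\infty$ from the variance term. The limit has the unique minimum $1+\gamma$, attained at $x=1$.

The same argument with $\kappa$ replaced by 1 gives $\min R\sim(1+\gamma)A\,j(1)^{-\gamma}$. In particular, $M_n:=\min nR\to\infty$. Condition (1.2) holds with $m=2$, because

$$
\sum_j[nR(\alpha_j)]^{-2}\le\sum_j\max(\sigma^2j,M_n)^{-2}=O(1/M_n).
$$

Let $\alpha_n^*$ be the model of dimension $\lceil j(\kappa)\rceil$. It satisfies Proposition 4.1(b), so

$$
G(\alpha_n^*)=(1+o_p(1))(1+\gamma)A\,j(\kappa)^{-\gamma},
$$

which tends to zero. Also $p(\alpha_n^*)/N\to0$. Theorem 2.1(a) or Theorem 3.1(b), combined with (A.13), gives $p(\hat\alpha)/j(\kappa)\to1$ in probability. Hence

$$
R(\hat\alpha)=(1+o_p(1))(1+\gamma/\kappa)A\,j(\kappa)^{-\gamma}.
$$

Now divide by $\min R$, use $j(1)/j(\kappa)=\kappa^{1/(1+\gamma)}$, and apply Lemma 2.2. This gives the stated ratio. As a function of $\kappa\ge1$, that ratio equals 1 at $\kappa=1$, is strictly increasing, and is unbounded. The last two assertions follow. $\square$

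## References

[1] Arlot, S. (2008). V-fold cross-validation improved: V-fold penalization. arXiv:0802.0566.

[2] Berger, J. O. and Pericchi, L. R. (1996). The intrinsic Bayes factor for model selection and prediction. *J. Amer. Statist. Assoc.* **91** 109–122.

[3] Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3** 203–268.

[4] Chakrabarti, A. and Ghosh, J. K. (2007). Some aspects of Bayesian model selection for prediction. In *Bayesian Statistics 8* 51–90. Oxford Univ. Press.

[5] Chakrabarti, A. and Samanta, T. (2008). Asymptotic optimality of a cross-validatory predictive approach to linear model selection. *IMS Collections* **3** 138–154. arXiv:0805.3238.

[6] Dutta, R., Bogdan, M. and Ghosh, J. K. (2015). Model selection and multiple testing – a Bayes and empirical Bayes overview and some new results. arXiv:1510.00547.

[7] Fong, E. and Holmes, C. C. (2020). On the marginal likelihood and cross-validation. *Biometrika* **107** 489–496.

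[8] Geisser, S. and Eddy, W. F. (1979). A predictive approach to model selection. *J. Amer. Statist. Assoc.* **74** 153–160.

[9] Gelfand, A. E. and Dey, D. K. (1994). Bayesian model choice: asymptotics and exact calculations. *J. Roy. Statist. Soc. Ser. B* **56** 501–514.

[10] LaMont, C. H. and Wiggins, P. A. (2016). The Lindley paradox: the loss of resolution in Bayesian inference. arXiv:1610.09433.

[11] Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* **15** 958–975.

[12] O'Hagan, A. (1995). Fractional Bayes factors for model comparison. *J. Roy. Statist. Soc. Ser. B* **57** 99–138.

[13] Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* **2015** 9594–9617.

[14] Shao, J. (1997). An asymptotic theory for linear model selection. *Statist. Sinica* **7** 221–264.

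[15] Stone, M. (1977). An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. *J. Roy. Statist. Soc. Ser. B* **39** 44–47.

[16] Tropp, J. A. (2011). Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.* **3** 115–126.

[17] Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* **5** 302–305.
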